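# The Worst-Case Value of Real-Time Network Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy real-time reconfiguration of a distribution network can save over the best static radial configuration chosen in hindsight. With $k$ load buses and nonnegative loads, the largest possible ratio between the two total losses is $(4+o(1))\,k/\ln^2 k$. The lower bound uses two load profiles on an outerplanar network. The upper bound is attained by a random spanning tree that is built without seeing any load. The same quantity is the threshold for sublinear dynamic $\alpha$-regret when the loads vary arbitrarily. For deterministic online algorithms, the threshold is $(1+o(1))\,k/\ln k$. With $\tau$ tie lines, the largest ratio is $\Theta(\tau/\log^2\tau)$, and it rises to exactly $\tau+1$ if buses may inject power. The construction also gives a polynomial-time algorithm with a sublinear approximation ratio for single-source loss minimization with arbitrary resistances.

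## 1 Introduction

A distribution network is operated as a spanning tree of its available lines. The tree that minimizes resistive losses depends on the loads, so an operator with remotely controlled switches may change it as the loads evolve.

Lesage-Landry and Pallage [1] treat this as an online problem. They argue that decisions should be compared with the optimum of each round, and they introduce the dynamic $\alpha$-regret for this purpose. In their 135-bus experiment, however, the losses of the static and round-by-round hindsight benchmarks differ by only $1.545\%$. This raises a question that precedes the design of any online algorithm: *how far apart can the static and dynamic optima be?*

We answer it in the standard quadratic loss model, including the leading constant.

**Related work.** Reconfiguration for loss reduction is a classical problem [2], and it is NP-hard [3]. Gupta, Khodabakhsh, Mortagy and Nikolova [4] show that a shortest-path tree has approximation ratio at most the number of buses. They also show that random deletion of lines gives a ratio linear in the number of tie lines. Neither method uses the loads, so both also bound the ratio studied here. Wallisch, Benigni, Hartmann and Kellerhals [5] continue the study of approximability in general graphs. To our knowledge, no sublinear ratio has been published for a single source and arbitrary resistances.

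The choice of one configuration for several load scenarios is studied computationally in [6], and the benefit of dynamic reconfiguration is measured on a test network in [7]. We know of no worst-case analysis of this benefit.

Our upper bound is a form of oblivious routing [8, 9] in which all routes must form one tree. It uses the confluent flow theorem of Chen et al. [10]. Combining trees built for different objectives has precedents in [11, 12], and randomly shifted geometric scales are a standard device. Here the distribution of the shift must be adapted to the network.

Our contributions are the following.

- We construct a load-oblivious random tree with ratio $(4+o(1))k/\ln^2k$, and a single tree with ratio $(1+o(1))k/\ln k$ for every load profile.
- We prove that both bounds are sharp, including their constants.
- We deduce the thresholds for dynamic $\alpha$-regret and an improved offline approximation algorithm.
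- We determine the dependence on the number of tie lines, with and without distributed generation.

Section 2 gives the model. Sections 3 and 4 prove the upper and lower bounds. Section 5 develops their consequences, and Section 6 concludes.

## 2 Preliminaries

This section fixes the notation and states the flow theorem that we use.

### 2.1 Online network reconfiguration

A network is a connected graph with a root $0$, a further $n$ buses, and line resistances $r_e>0$. Several feeders are modelled by merging them into the root. At most $k$ designated buses carry load. The number of *tie lines* is $\tau=|E|-n$, where $E$ is the set of lines. We write $r(P)$ for the total resistance of a set of lines $P$, and $R_v$ for the least resistance of a path from $v$ to the root.

A *configuration* is a spanning tree $S$. Let $P_u$ be its path from $u$ to the root. Under a load profile $d$, the current on a line is the total load fed through it. The loss is therefore

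$$
f(S,d)=\sum_{e\in S}r_e\Big(\sum_{u:\,e\in P_u}d_u\Big)^2=\sum_{u,v}d_ud_v\,r(P_u\cap P_v). \tag{1}
$$

Let $f^\star(d)=\min_S f(S,d)$. This is the constant-current model of [4, 5], which neglects the voltage variations of the AC model.

Loads are nonnegative except in Section 5.3. Hence (1) gives

$$
f(S,d)\ge\sum_u d_u^2\,r(P_u),\qquad f(S,d+d')\ge f(S,d)+f(S,d'). \tag{2}
$$

Moreover, $\sqrt f$ is a Euclidean norm of the vector of line currents. By Cauchy–Schwarz, a shortest-path tree has loss at most $k\sum_ud_u^2R_u\le kf^\star(d)$, which is the linear bound of [4].

**Definition 1.** The *value of reconfiguration* of a network is

$$
\Gamma=\sup_{T,\;d^1,\dots,d^T\neq0}\ \frac{\min_S\sum_{t=1}^Tf(S,d^t)}{\sum_{t=1}^Tf^\star(d^t)}.
$$

An online algorithm chooses $S_t$ before observing $d^t$. Its dynamic $\alpha$-regret [1] is

$$
\mathrm R^{\mathrm d}_\alpha(T)=\sum_{t=1}^T\big(f(S_t,d^t)-\alpha f^\star(d^t)\big).
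$$

### 2.2 Confluent flows

A flow is *confluent* if each vertex sends all of its outgoing flow along one arc. The congestion of a vertex is its own demand plus its inflow.

**Fact 1** (Chen et al. [10]). *Consider a directed graph with nonnegative vertex demands and at most $k$ sinks. Suppose a flow routes all demands to the sinks with congestion at most $c$ at every vertex, sinks included. Then a confluent flow that routes all demands with congestion at most $c(1+\ln k)$ can be found in polynomial time.*

## 3 Load-oblivious approach

We first assign each bus a potential, which measures its distance to the root when crowded buses charge a toll. We then build a tree in layers of increasing potential. The dominant loss comes from loads whose potential lies just above a layer boundary, so we choose the boundaries to avoid them.

### 3.1 Congestion potential

**Lemma 1.** *Let $c\ge1$ be an integer, and let $\pi$ be a function that is zero at the root and positive elsewhere. One can compute in polynomial time a potential $\phi$, possibly empty intervals $I_v\subseteq(0,\phi(v)]$, and a forest $F$ directed towards $X=\{v:\phi(v)=\pi(v)\}$, such that $\phi(0)=0$, $0<\phi(v)\le\pi(v)$ for $v\ne0$, and:*

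1. *Every load bus outside $X$ has a path in $F$ to $X$. Along each arc, $\phi$ drops by at least the resistance. Each arc lies on the paths of at most $c(1+\ln k)$ load buses.*
2. *Every $s>0$ belongs to at most $k/c$ of the intervals.*
3. *For every path $P$ from a bus $u$ to the root, the intervals $I_v$, $v\in P$, cover $(0,\phi(u)]$ except for a set of measure at most $r(P)$.*

**Proof.** A *route* from $u$ is a path from $u$ to any vertex $b$, possibly $u$ itself. It costs its resistance plus $\pi(b)$, and it *occupies* all its vertices except $b$. Choose one route per load bus, at minimum total cost, so that no vertex is occupied more than $c$ times.

This is a feasible minimum-cost flow problem with integral vertex capacities. Linear programming duality gives tolls $z_v\ge0$ with two properties. First, $z_v>0$ only if exactly $c$ chosen routes occupy $v$. Second, each chosen route is cheapest among routes from its starting bus when the tolls of its occupied vertices are added.

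Let $\phi(v)$ be the least tolled cost of a route from $v$. The stated bounds on $\phi$ are immediate. For every line $vw$,

$$
\phi(v)\le z_v+r_{vw}+\phi(w), \tag{3}
$$

with equality on the arcs of chosen routes. Every chosen route ends in $X$.

Redirect the last arc of each nontrivial chosen route to a private sink, and apply Fact 1 to the union of these routes, with unit demands. Undo the redirection and cut each resulting path at its first vertex in $X$. This gives property 1.

Set $I_v=(\phi(v)-z_v,\phi(v)]$. Equality in (3) shows that the intervals of the vertices occupied by one chosen route are disjoint subsets of $(0,\infty)$. There are at most $k$ routes, and each nonempty interval belongs to $c$ of them. This gives property 2.

For $s\in(0,\phi(u)]$, take the first arc $vw$ of $P$ with $\phi(w)<s$. By (3), either $s\in I_v$ or $s\in(\phi(w),\phi(w)+r_{vw}]$. This gives property 3. ∎

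For the rest of this section, let $k$ be large and set

$$
\epsilon=\frac1{\lceil\ln k\rceil},\qquad c=\Big\lceil\frac k{\ln^4k}\Big\rceil,\qquad A=\Big\lfloor\frac k{\ln^{15}k}\Big\rfloor,\qquad a=\frac A\epsilon .
$$

We apply Lemma 1 with $\pi(v)=aR_v$.

The potential gives lower bounds on the optimal loss of every profile. Fix $d$ and an optimal tree $S^\star$, with paths $P_u^\star$. Call a load bus *long* if $r(P^\star_u)\ge(1-2\epsilon)\phi(u)$, and *short* otherwise.

**Lemma 2.** *We have*

$$
\sum_{u\ \mathrm{long}}d_u^2\phi(u)\le\frac{f^\star(d)}{1-2\epsilon}, \tag{4}
$$

$$
\sum_{u,v\ \mathrm{short}}d_ud_v\min\{\phi(u),\phi(v)\}\le O\Big(\frac k{\ln^3k}\Big)f^\star(d). \tag{5}
$$

**Proof.** Inequality (4) follows from (2).

For $h\in\mathbb Z$, let $K_h$ contain the short buses with $2^h\le\phi(u)<2^{h+1}$. Let $D_h$ be their total load, and let $L_h$ be the loss in $S^\star$ when only these loads are present. By (2), $\sum_hL_h\le f^\star(d)$.

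Let $j_v$ be the load of $K_h$ whose path in $S^\star$ contains $v$. This load stays together from $v$ to the root, so $j_v^2R_v\le L_h$. If $s\in I_v$ and $s\ge\epsilon2^h$, then $R_v\ge\phi(v)/a\ge\epsilon2^h/a$.

For $u\in K_h$, property 3 shows that the intervals on $P_u^\star$ cover a subset of $[\epsilon\phi(u),\phi(u)]$ of measure at least $\epsilon\phi(u)$. Multiply by $d_u$, sum over $K_h$, and use property 2:

$$
\epsilon2^hD_h\le\int_{\epsilon2^h}^{2^{h+1}}\sum_{v:\,s\in I_v}j_v\,ds\le2^{h+1}\,\frac kc\sqrt{\frac{aL_h}{\epsilon2^h}} .
$$

Thus $2^hD_h^2\le4(k/c)^2a\epsilon^{-3}L_h$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$, the left side of (5) is at most

$$
2\sum_{h,h'}2^{\min\{h,h'\}}D_hD_{h'}\le12\sum_h2^hD_h^2\le48(k/c)^2a\epsilon^{-3}f^\star(d).
$$

Our parameters give $(k/c)^2a\epsilon^{-3}=O(k/\ln^3k)$. ∎

### 3.2 Layered tree

Fix a shortest-path tree. We write $v\in F$ when $v$ has an outgoing forest arc. Given a shift $\theta>0$, put $\theta_i=\theta A^i$ for $i\in\mathbb Z$, and define the nested sets

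$$
V_i=\{v:R_v\le\epsilon\theta_i\}\cup\{v\in F:\phi(v)\le\theta_i\}.
$$

The configuration $S(\theta)$ gives each bus $v\in V_i\setminus V_{i-1}$ a parent:

- if $v\in F$ and $\phi(v)\le\theta_i$, its parent in $F$;
- otherwise, its parent in the shortest-path tree.

The lines chosen by the buses of $V_i\setminus V_{i-1}$ form *layer* $i$.

**Lemma 3.** *$S(\theta)$ is a spanning tree. The path of each load bus $u$ has the following properties.*

1. *Its part in layer $i$ has resistance at most $(1+\epsilon)\theta_i$.*
2. *It meets at most one layer with $\theta_i\ge\phi(u)$. Its part in that layer is an initial segment of its forest path, of resistance at most $\phi(u)$.*
3. *Its total resistance is at most $4\phi(u)$.*

**Proof.** If $b\in X$ and $\phi(b)\le\theta_i$, then $R_b\le\theta_i/a=\epsilon\theta_{i-1}$, so $b\in V_{i-1}$.

Now follow parents from a bus of $V_i\setminus V_{i-1}$. We first traverse shortest-path arcs, of total resistance at most $\epsilon\theta_i$. Once a forest arc is used, we continue on forest arcs until we reach $V_{i-1}$. This happens at the latest on reaching $X$, and these arcs have total resistance at most $\theta_i$. The set $V_i$ is $\{0\}$ for very negative $i$ and contains every bus for large $i$. Hence $S(\theta)$ is a spanning tree and property 1 holds.

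Suppose the path of $u$ meets layer $i$ and $\phi(u)\le\theta_i$. Then $u\notin V_{i-1}$, so $u\notin X$. Thus $u\in F$ and $u\in V_i\setminus V_{i-1}$, which proves property 2.

The remaining layers contribute at most $(1+\epsilon)\phi(u)A/(A-1)\le3\phi(u)$. ∎

We choose the shift using a weighted Hardy-type inequality. For a vector $x$ indexed by the load buses, let

$$
H(\theta,x)=\sum_{i\in\mathbb Z}\theta_i\Big(\sum_{u:\,\phi(u)>\theta_i}x_u\Big)^2 .
$$

**Lemma 4.** *Let $W=\ln A$. There are a random shift $\theta$ and a fixed shift $\theta^*$ such that, for all $x$,*

$$
\mathbb E\,H(\theta,x)\le\frac{4k}{W^2}\sum_ux_u^2\phi(u),\qquad H(\theta^*,x)\le\frac kW\sum_ux_u^2\phi(u).
$$

**Proof.** Put $g_u=x_u\sqrt{\phi(u)}$. Let $\kappa_u(t)=\sqrt{e^t/\phi(u)}$ if $e^t<\phi(u)$, and $\kappa_u(t)=0$ otherwise. Then $\int_{\mathbb R}\kappa_u=2$, $\int_{\mathbb R}\kappa_u^2=1$, and

$$
H(e^t,x)=\sum_i\Big(\sum_u\kappa_u(t+iW)g_u\Big)^2 .
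$$

The function $\mu(t)=\sum_{i,u}\kappa_u(t+iW)$ is $W$-periodic and bounded away from zero, and $\int_0^W\mu\le2k$. Cauchy–Schwarz gives

$$
Z:=\int_0^W\frac{dt}{\mu(t)}\ge\frac{W^2}{2k}.
$$

Draw $t\in[0,W)$ with density $1/(Z\mu(t))$, and set $\theta=e^t$. Since $(\sum_u\kappa_ug_u)^2\le\mu\sum_u\kappa_ug_u^2$ pointwise,

$$
\mathbb E\,H(\theta,x)=\int_{\mathbb R}\frac{(\sum_u\kappa_u(t)g_u)^2}{Z\mu(t)}\,dt\le\frac2Z\|g\|^2\le\frac{4k}{W^2}\|g\|^2 .
$$

For the fixed shift, Cauchy–Schwarz gives $H(e^t,x)\le\nu(t)\|g\|^2$, where $\nu(t)=\sum_{i,u}\kappa_u(t+iW)^2$. As $\int_0^W\nu\le k$, some $t$ has $\nu(t)\le k/W$. ∎

**Theorem 1.** *In every network with at most $k$ load buses, and for every $d\ge0$,*

$$
\mathbb E\,f(S(\theta),d)\le(4+o(1))\frac k{\ln^2k}f^\star(d),\qquad f(S(\theta^*),d)\le(1+o(1))\frac k{\ln k}f^\star(d).
$$

*The $o(1)$ terms depend only on $k$. Neither the distribution of $S(\theta)$ nor the tree $S(\theta^*)$ depends on $d$.*

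**Proof.** Split the currents in $S(\theta)$ into three parts. Let $Q_1,Q_2,Q_3$ be the losses that these parts would cause separately.

The first part consists of all currents of short buses. By (1), property 3 of Lemma 3, and (5),

$$
Q_1\le O(k/\ln^3k)\,f^\star(d).
$$

The second part consists of the current of each long bus $u$ in its layer with $\theta_i\ge\phi(u)$, if there is one. These currents follow forest paths, so each line carries at most $c(1+\ln k)$ of them. Cauchy–Schwarz and (4) give

$$
Q_2\le c(1+\ln k)\sum_{u\ \mathrm{long}}d_u^2\phi(u)\le O(k/\ln^3k)\,f^\star(d).
$$

The third part consists of the currents of long buses in layers with $\theta_i<\phi(u)$. Let $x$ be the restriction of $d$ to the long buses; it does not depend on $\theta$. Layers are edge-disjoint, so property 1 of Lemma 3 gives

$$
Q_3\le(1+\epsilon)H(\theta,x).
$$

With $\delta=(\ln k)^{-1/2}$, the triangle inequality yields

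$$
\begin{aligned}
f(S(\theta),d)&\le(1+\delta)Q_3+2(1+\delta^{-1})(Q_1+Q_2)\\
&\le(1+o(1))H(\theta,x)+O(k/\ln^{5/2}k)\,f^\star(d).
\end{aligned}
$$

Both claims follow from Lemma 4, (4), and $W=(1-o(1))\ln k$. ∎

The theorem also covers nonnegative active and reactive loads $p,q$, with loss $f(S,p)+f(S,q)$. Because the tree does not depend on the loads, we may apply the bound to each term.

## 4 Matching lower bounds

We now show that one simple network attains both constants.

Let $w=k/\ln k$. The *fan* has load buses $1,\dots,k$. Consecutive buses are joined by lines of resistance $k^{-2}$. Bus $i$ is also joined to the root by a *spoke* of resistance $r_i=e^{-i/w}$, so that $r_k=1/k$. A large load at bus 1 prefers the last spoke, but reaching it forces every bus along the way onto that spoke.

**Theorem 2.** *On the fan:*

1. *There are two profiles $d^1,d^2$ such that every tree $S$ satisfies*
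$$
f(S,d^1)+f(S,d^2)\ge(4-o(1))\frac k{\ln^2k}\big(f^\star(d^1)+f^\star(d^2)\big)>0.
$$
2. *For every tree $S$, some nonzero profile $d$ satisfies $f(S,d)\ge(1-o(1))\frac k{\ln k}f^\star(d)$.*

**Proof.** Let $\delta=(\ln k)^{-1/2}$. Set $d^1_i=r_i^{-1/2}$ for all $i$, and let $d^2$ consist of a single load $k\sqrt\delta$ at bus 1. The tree of all spokes gives $f^\star(d^1)\le k$. Since $R_1\le2/k$, we have $f^\star(d^2)\le2\delta k$.

In any tree $S$, the path of bus 1 visits $1,\dots,y$ and then takes spoke $y$, for some $y$. All these buses are fed through that spoke.

Suppose first that $r_y>\delta$. For large $k$,

$$
f(S,d^2)\ge\delta^2k^2\ge4w^2,\qquad \frac{f(S,d^2)}{f^\star(d^2)}\ge\frac{\delta k}2\ge w.
$$

Suppose instead that $r_y\le\delta$. Then

$$
f(S,d^1)\ge\Big(\sum_{j=0}^{y-1}e^{-j/(2w)}\Big)^2\ge4w^2(1-\sqrt\delta)^2 .
$$

For the second claim in this case, set $d_i=1/r_i$ for $i\le y$ and $d_i=0$ otherwise. The tree of all spokes has loss $\sum_{i\le y}1/r_i$. Hence

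$$
\frac{f(S,d)}{f^\star(d)}\ge r_y\sum_{i\le y}\frac1{r_i}=\sum_{j=0}^{y-1}e^{-j/w}\ge w(1-\delta).
$$

In both cases, $f(S,d^1)+f(S,d^2)\ge(4-o(1))w^2$, while the two optima sum to at most $(1+2\delta)k$. ∎

Summing Theorem 1 over the rounds shows that some fixed tree meets its first bound for the total loss. Together with Theorem 2, this answers our question.

**Corollary 1.** *The supremum of $\Gamma$ over networks with at most $k$ load buses is $(4+o(1))\,k/\ln^2k$.*

## 5 Applications to electric power systems

We apply these bounds to online and offline reconfiguration, and then to three classes of networks.

### 5.1 Online and offline reconfiguration

The regret bounds of [1] are useful when the round optima vary slowly. The next result gives the best possible $\alpha$ without such an assumption.

**Corollary 2.** *Consider the infimum of the values $\alpha$ for which every network with at most $k$ load buses admits an online algorithm with $\mathbb E\,\mathrm R^{\mathrm d}_\alpha(T)\le o(T)$, uniformly over load sequences obeying any fixed bound. This infimum is $(4+o(1))k/\ln^2k$ for randomized algorithms and $(1+o(1))k/\ln k$ for deterministic algorithms.*

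**Proof.** For the upper bounds, select the appropriate tree from Theorem 1 and never switch.

For the randomized lower bound, draw each round's profile independently and uniformly from $\{d^1,d^2\}$. The decision $S_t$ is independent of that draw. By Theorem 2, the expected regret is linear in $T$ below the stated threshold.

Against a deterministic algorithm, answer each $S_t$ with the profile from the second part of Theorem 2. Only finitely many nonzero profiles are used, so the regret is again linear. ∎

The deterministic lower bound applies in particular to the greedy algorithm `OSGA` of [1], when its decisions are evaluated by the loss (1).

**Corollary 3.** *Given rational data and profiles $d^1,\dots,d^T$, a deterministic polynomial-time algorithm finds one tree whose total loss is at most $(4+o(1))\frac{k}{\ln^2k}\sum_tf^\star(d^t)$.*

**Proof.** As $\theta$ ranges over $[1,A)$, the tree changes only when some $\theta_i$ crosses one of the $2n$ numbers $R_v/\epsilon$ and $\phi(v)$. Evaluate the resulting $O(n)$ trees and return the best. ∎

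For $T=1$, this improves the linear approximation ratio of [4] by a factor of order $\log^2k$.

### 5.2 Weakly-meshed networks

Distribution networks usually have far fewer tie lines than loads. The same order of growth holds in this parameter.

**Theorem 3.** *For $\tau\ge2$, the supremum of $\Gamma$ over networks with $\tau$ tie lines is $\Theta(\tau/\log^2\tau)$. The upper bound is attained by a load-oblivious random tree.*

**Proof.** The fan has $\tau=k-1$, which gives the lower bound.

For the upper bound, repeatedly delete non-root leaves and move their loads to their neighbours. This subtracts the same amount from the loss of every tree, so it suffices to treat the remaining network.

Call the root and the buses of degree at least three *junctions*. Counting degrees gives at most $2\tau$ junctions. They are joined by at most $3\tau$ *chains*, which are paths, possibly closed, whose interior buses have degree two. A tree opens at most one line of each chain, and moving that opening along the chain gives another tree.

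Divide the interior of each chain into two consecutive *blocks*, according to the nearer end in resistance. The *head* of a nonempty block is its bus next to that end. Obtain $d'$ from $d$ by moving each block's load to its head. Then $d'$ is supported on a fixed set of at most $8\tau$ buses. Let $N(d)$ be the loss of the currents that carry the loads from the heads to their original positions.

We claim that $N(d)\le2f^\star(d)$. In an optimal tree, the loads of a block that are fed from its nearer end already use the lines in question. Those fed from the other end travel together through at least half of the chain's resistance, whereas the block has at most half. Combining the two groups costs a factor of two, and (2) lets us sum over the blocks.

Call a tree *aligned* if it opens no line between two buses of the same block. For such a tree, the triangle inequality gives

$$
\big|\sqrt{f(S,d)}-\sqrt{f(S,d')}\big|\le\sqrt{N(d)}. \tag{6}
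$$

Next we bound $f^\star(d')$. In each block split by an optimal tree for $d$, erase the loads on the side with smaller total. Rescale the other side to preserve the block's total. The resulting profile satisfies $\tilde d\le2d$ and $\tilde d'=d'$. Moving each opening across the erased buses aligns the tree without changing the currents of $\tilde d$. Applying (6) to $\tilde d$ gives

$$
f^\star(d')\le(2+2\sqrt2)^2f^\star(d)\le24f^\star(d).
$$

Finally, apply Theorem 1 with the junctions and heads as load buses, or use a shortest-path tree if $\tau$ is bounded. Align the resulting tree by moving any opening inside a block away from its head. This step does not depend on the loads and leaves the currents of $d'$ unchanged. By (6),

$$
\mathbb E f(S,d)\le2\,\mathbb E f(S,d')+4f^\star(d)\le O(\tau/\log^2\tau)\,f^\star(d).\qquad∎
$$

### 5.3 Distributed generation

The logarithmic saving disappears if loads may be negative.

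**Theorem 4.** *With loads of either sign, the supremum of $\Gamma$ over networks with $\tau$ tie lines is exactly $\tau+1$.*

**Proof.** The upper bound is the deletion argument of [4], which does not use the signs. With all lines closed, the electrical flow has loss at most $f^\star(d)$. Let $j_e$ be its current on $e$, and let $\rho_e$ be the effective resistance across $e$ divided by $r_e$. By the Sherman–Morrison formula, opening a non-bridge line $e$ adds $r_ej_e^2/(1-\rho_e)$ to the loss. Foster's identity gives $\sum_e(1-\rho_e)=\tau$.

Opening $e$ with probability $(1-\rho_e)/\tau$ therefore multiplies the expected loss by at most $1+1/\tau$. Repeating gives a load-oblivious random tree with ratio $\prod_{i=1}^\tau(1+1/i)=\tau+1$.

For the lower bound, take a ladder with $m=\tau+1$ rungs of resistance 1 and rail lines of resistance $\eta$. The root is a corner. We describe profiles by balanced net injections.

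In the first profile, one unit enters at each upper bus and leaves at the lower bus opposite it. A tree containing all rungs has loss $m$. A tree containing both full rails has one rung, and loss at least $m^2$.

In the second profile, $m^{3/2}$ units enter at the left end of each rail and leave at its right end. The optimal loss tends to zero with $\eta$. If a tree omits a rail line, the part of that rail to its left sends $m^{3/2}$ units through at most $m$ rungs, at a loss of at least $m^2$.

Every tree thus loses at least $m^2$ in total, while the two optima sum to at most $m+o(1)$ as $\eta\to0$. ∎

### 5.4 Equal resistances

The resistances of the fan span a factor of about $k^2$. Without such a spread, the value of reconfiguration is polynomially smaller. In this case our bounds do not match.

**Theorem 5.** *With unit resistances and $n$ non-root buses, the supremum of $\Gamma$ is $\Omega(\sqrt n)$ and $O(n^{3/4}\log n)$.*

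**Proof.** The lower bound adapts a standard oblivious routing example [8, 9]. Join $q$ gateways to the root. For each pair of gateways, add a load bus adjacent to both, so that $n=\Theta(q^2)$. For each gateway $g$, take the profile with unit loads on the $q-1$ load buses adjacent to it. Feeding each through its other gateway gives loss $2(q-1)$.

If $g$ has $m_g$ children in a fixed tree, its profile costs at least $m_g^2$. Since $\sum_gm_g=\binom q2$, we obtain $\Gamma\ge(q-1)/8$.

For the upper bound, treat every bus as a load bus. Apply Lemma 1 with $c=\lceil\sqrt n\rceil$ and $\pi(v)=\lambda:=n^{1/4}$ for $v\ne0$. Buses outside $X$ take their forest parents. Their paths end at the root, which is the only member of $X$ with potential below $\lambda$. Their loads alone cause loss at most

$$
c(1+\ln n)\lambda\sum_ud_u^2=O(n^{3/4}\log n)f^\star(d).
$$

The remaining buses take their shortest-path parents, so such a bus $u$ has depth at most $\lambda+R_u$. Let $D$ be their total load, and let $D_s$ be the part at distance at least $s$ from the root. Let $j_v$ be the current feeding $v$ in an optimal tree, so that $\sum_vj_v^2=f^\star(d)$. Properties 2 and 3 of Lemma 1 give

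$$
\lambda D\le\sum_{v\ne0}(1+|I_v|)j_v\le\big(\sqrt n+\lambda\sqrt{n/c}\big)\sqrt{f^\star(d)}\le2\sqrt{nf^\star(d)}.
$$

Also $sD_s\le\sum_vj_v\le\sqrt{nf^\star(d)}$. By (1), these loads alone cause loss at most

$$
\lambda D^2+\sum_{s\ge1}D_s^2\le2\lambda D^2+\sum_{s>\lambda}\frac{nf^\star(d)}{s^2}=O(n^{3/4})f^\star(d).
$$

The triangle inequality combines the two groups. ∎

## 6 Conclusion

With nonnegative loads, the best static configuration can lose $(4+o(1))k/\ln^2k$ times as much energy as real-time reconfiguration, and no more. The dynamic benchmark of [1] can therefore be far more demanding than the static one, even with only two load profiles. The same bound is the threshold for dynamic $\alpha$-regret under unrestricted load variation.

These are asymptotic worst-case results for the quadratic model, and they do not predict the savings on a particular feeder. The correct exponent for equal resistances remains open, as does the effect of voltage and line limits.
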